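# What Do Interactions Buy? Sharp Worst-Case Guarantees for Models of Evaluator Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluators often rate an item on $d$ criteria, each with $m$ levels, and then give an overall score that is non-decreasing in every criterion. Kitch and Shah (2026) showed that linear models, generalized additive models (GAMs), and GAMs with interactions can all miss such a preference by a constant. This leaves open whether the richer models offer any more protection than the simpler ones. We ask by how much each model is guaranteed to beat a blind guess.

For uniformly distributed criteria scores, we answer this question up to universal constants for all $m$ and $d$. In ranking, the guaranteed advantage is of order $(1+\log_m d)/\sqrt d$ for linear models and $(\log d)/\sqrt d$ for GAMs. In squared error, the rates are the squares of these. Adding all $2^d$ interaction terms removes the error entirely when $m=2$, but improves the advantage by at most a constant factor when $m\ge3$. The same limit holds for every class that is exponentially less expressive than a lookup table on small sets of criteria. It is attained by the best of $d+1$ fixed scores.

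## 1 Introduction

Suppose an analyst wants to know how reviewers turn criteria scores into recommendations. She starts with a weighted sum. If it fits poorly, she transforms the criteria and the output. If that also fails, she adds products of criteria. By the last step she has gone from $d+1$ parameters to more than $2^d$.

Kitch and Shah (2026) proved that none of these steps is enough when the preference is only known to be isotonic, that is, coordinate-wise non-decreasing. For $m\ge4$, their proof gives a preference at squared distance at least $1/18432$ from every GAM with interactions. For GAMs without interactions they also obtain a constant ranking error, about $1/81$ when $3$ divides $m$. These bounds do not distinguish between the models, and they would allow the largest model to be nearly perfect on every preference. We therefore ask: *How much does each step add to what the analyst can guarantee?*

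**Our approach.** We measure a class by its worst-case *advantage* over a blind guess. The guess has squared error at most $1/4$ and ranking error at most $1/2$. The class is allowed its best member for each preference, so the advantage reflects model mismatch alone.

**Our contributions.** The table gives the advantages, up to universal constants.

| Model | Ranking | Estimation |
|---|---|---|
| Linear | $(1+\log_m d)/\sqrt d$ | $(1+\log_m d)^2/d$ |
| GAM | $(\log d)/\sqrt d$ | $(\log d)^2/d$ |
| GAM with interactions, $m\ge3$ | $(\log d)/\sqrt d$ | $(\log d)^2/d$ |
| GAM with interactions, $m=2$ | $1/2$ (no error) | $1/4$ (no error) |

*Limits of common models.*

- *Interactions.* For $m\ge3$, the worst-case errors tend to exactly those of guessing as $d$ grows. They do so at the same rate with or without interactions.
- *A threshold in the number of features.* Give each criterion a fixed number $r$ of freely chosen transformations, and allow all interactions. The model is exact if $r\ge m-1$. Otherwise its advantage has the same order as a GAM's.

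*Guarantees from simple rules.*

- *A short list suffices.* Either a single criterion or the equally weighted sum of the criteria's logits achieves the optimal order.
- *Transformations help.* They improve the ranking advantage of linear models by a factor of order $\log\min(m,d)$.

## 2 Related work

The closest work is Kitch and Shah (2026, Propositions 4.1 and 4.2), whose model classes and losses we use. Their examples rest on forbidden orderings in two criteria, in the spirit of the bias results of Shah et al. (2016) for pairwise comparisons. The interaction model is a transformed version of the multilinear utility of Keeney and Raiffa (1976). Kim and Mak (2026) use isotonic GAMs in problems with many inputs. Equal weights and decisions based on one criterion have long been studied in psychology (Dawes, 1979; Gigerenzer and Goldstein, 1996).

The rate $(\log d)/\sqrt d$ is familiar from monotone Boolean functions. Blum et al. (1998) used random monotone formulas, related to those of Talagrand (1996), to show that $s$ queries give a classification advantage of $O(\log(sd)/\sqrt d)$. Dachman-Soled et al. (2015) derive limits on approximation by low-degree polynomials from this result. Such arguments apply to classes with fewer than about $2^{\sqrt d}$ parameters. No argument based on the total parameter count can handle ours. Indeed, for fixed $m$ and fixed accuracy, $2^{O(\sqrt d\log d)}$ well-chosen parameters approximate every isotonic function (Bshouty and Tamon, 1996; Harms and Yoshida, 2022).

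We instead count parameters on small sets of criteria. Hiding random values on an antichain and combining the resulting functions monotonically is an idea from hardness amplification (O'Donnell, 2004; Dachman-Soled et al., 2009). So is the use of overlapping inputs (Healy et al., 2006). Our construction adds a random code whose rate lies between the complexity of the model and that of the antichain. This gives the exact order, with no extra logarithm, for both losses.

On the positive side, O'Donnell and Wimmer (2013) proved that every monotone Boolean function has advantage $\Omega((\log d)/\sqrt d)$ with a constant, a coordinate, or majority. Our Theorem 5.1 is a counterpart for rankings on arbitrary grids. It builds on the influence inequalities of Kahn et al. (1988) and Talagrand (1994), and on the binary encoding of Bourgain et al. (1992) as refined by Keller (2011). Its estimation half is essentially a consequence of Keller's inequality. The ranking half requires a localized version, which we prove. Kalai et al. (2016) give related correlation bounds.

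## 3 Model overview

Let $m,d\ge2$ and $\mathcal X=[m]^d$. Probabilities, norms and covariances refer to the uniform distribution $P$ on $\mathcal X$. Let $\mathcal F_{\mathtt{ISO}}$ be the set of isotonic functions from $\mathcal X$ to $[0,1]$. A set is *increasing* if its indicator is isotonic. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

### 3.1 Model classes

The class $\mathcal F_{\mathtt{LIN}}$ consists of the functions $a^\top x+b$ with $a\ge0$. As in non-negative least squares, we do not restrict their range. For non-decreasing $F$ and $h_1,\dots,h_d$, consider

$$F\Big(\sum_i a_ih_i(x_i)+b\Big)\qquad\text{and}\qquad F\Big(\sum_{I\subseteq[d]}\gamma_I\prod_{i\in I}h_i(x_i)\Big).$$

The isotonic functions of the first form make up $\mathcal F_{\mathtt{GAM}}$. All functions of the second form, with coefficients of any sign, make up $\mathcal F_{\mathtt{GENINT}}$.

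### 3.2 Advantage over guessing

The ranking error $K(g,f)$ is an average over pairs of distinct points. A pair costs $1$ if $f$ and $g$ order it oppositely, $1/2$ if only $g$ ties it, and $0$ otherwise. For a nonempty class $\mathcal G$, define

$$\mathrm{Rank}(\mathcal G)=\frac12-\sup_{f\in\mathcal F_{\mathtt{ISO}}}\inf_{g\in\mathcal G}K(g,f),\qquad \mathrm{Est}(\mathcal G)=\frac14-\sup_{f\in\mathcal F_{\mathtt{ISO}}}\inf_{g\in\mathcal G}\|f-g\|_2^2 .$$

Write $\asymp$ for equality up to universal constants, and put

$$\varepsilon_{\mathtt{LIN}}=\frac{1+\log_m d}{\sqrt d},\qquad \varepsilon_{\mathtt{GAM}}=\frac{\log d}{\sqrt d}.$$

**Theorem 3.1.** For all $m,d\ge2$:

(a) $\mathrm{Rank}(\mathcal F_{\mathtt{LIN}})\asymp\varepsilon_{\mathtt{LIN}}$ and $\mathrm{Est}(\mathcal F_{\mathtt{LIN}})\asymp\varepsilon_{\mathtt{LIN}}^2$.

(b) $\mathrm{Rank}(\mathcal F_{\mathtt{GAM}})\asymp\varepsilon_{\mathtt{GAM}}$ and $\mathrm{Est}(\mathcal F_{\mathtt{GAM}})\asymp\varepsilon_{\mathtt{GAM}}^2$.

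(c) If $m\ge3$, then $\mathrm{Rank}(\mathcal F_{\mathtt{GENINT}})\asymp\varepsilon_{\mathtt{GAM}}$ and $\mathrm{Est}(\mathcal F_{\mathtt{GENINT}})\asymp\varepsilon_{\mathtt{GAM}}^2$. If $m=2$, this class contains every function.

The upper bounds follow from Corollary 4.2 and Proposition 4.3. The lower bounds follow from Theorem 5.1.

## 4 Limits of common models

### 4.1 Models with interactions

An *acceptance set* of $g$ is a set $\{x:g(x)>t\}$ with $t\in\mathbb R$. Let $\mathcal H(\mathcal G)$ collect the acceptance sets of all $g\in\mathcal G$. Because $\mathcal X$ is finite, it includes $\emptyset$, $\mathcal X$, and all sets $\{g\ge t\}$.

A *$(q,k)$-subgrid* is obtained by restricting $k$ criteria to $q$ levels each and fixing the remaining criteria. Call $\mathcal G$ *$(q,b,s)$-simple* if, for every $k\ge1$, the sets in $\mathcal H(\mathcal G)$ have at most $\exp(sb^k)$ distinct intersections with any given $(q,k)$-subgrid.

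**Theorem 4.1.** Fix an integer $q\ge2$ and a real number $1\le b<q$. Let $m\ge q$ and $s\ge1$, and suppose $\mathcal G$ is $(q,b,s)$-simple. Then

$$\mathrm{Rank}(\mathcal G)\le C\,\frac{\log(sd)}{\sqrt d},\qquad \mathrm{Est}(\mathcal G)\le C\,\frac{\log^2(sd)}{d},$$

where $C$ depends only on $q$ and $b$. The second bound remains true if we add to $\mathcal G$ all convex combinations of its $[0,1]$-valued members.

The condition $b<q$ is necessary, since the class of all functions is $(q,q,1)$-simple. The last assertion covers the average score of a committee of any size whose members each follow their own model in $\mathcal G$. The full proof is in Appendix A.1.

*Proof sketch.* We group the criteria into cells of constant size. Each cell has an antichain of $N$ score profiles, which we treat as letters. A *pattern* assigns letters to about $\log(sd)$ cells. An item meets the pattern if each of those cells either shows its letter or lies above the antichain. Patterns arrive at random times, and an item ranks higher the earlier it meets one.

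The patterns on any one block of cells are too numerous for the model to fit. The model can therefore detect only the rate at which an item meets patterns. There are also enough blocks that this rate is nearly the same for most items. ∎

To apply the theorem, let $\mathcal F_r$ be the class of functions

$$F\Big(\sum_{\alpha\in\{0,\dots,r\}^d}\gamma_\alpha\prod_{i=1}^d h_{i,\alpha_i}(x_i)\Big),$$

where $F$ is non-decreasing, $h_{i,0}=1$, and all other functions and coefficients are arbitrary. For $r\ge1$ we have $\mathcal F_{\mathtt{GAM}}\subseteq\mathcal F_{\mathtt{GENINT}}\subseteq\mathcal F_r$.

**Corollary 4.2.** If $r\ge m-1$, then $\mathcal F_r$ contains every function, and so does $\mathcal F_{\mathtt{GENINT}}$ when $m=2$. If $1\le r\le m-2$, then

$$\mathrm{Rank}(\mathcal F_r)\le C_r\,\varepsilon_{\mathtt{GAM}},\qquad \mathrm{Est}(\mathcal F_r)\le C_r\,\varepsilon_{\mathtt{GAM}}^2,$$

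where $C_r$ depends only on $r$. These bounds also hold for $\mathcal F_{\mathtt{GAM}}$, with a universal constant, for every $m\ge2$.

On a five-point scale, for example, four features per criterion represent every preference. Three features guarantee only a constant multiple of the advantage of a GAM. We prove the corollary in Appendix A.2.

### 4.2 Linear models

Linear models suffer an additional loss on fine rating scales.

**Proposition 4.3.** For all $m,d\ge2$, we have $\mathrm{Rank}(\mathcal F_{\mathtt{LIN}})\le C\varepsilon_{\mathtt{LIN}}$ and $\mathrm{Est}(\mathcal F_{\mathtt{LIN}})\le C\varepsilon_{\mathtt{LIN}}^2$.

*Proof sketch.* We use a ranked form of the tribes function of Ben-Or and Linial (1990). The evaluator reads each block of about $\log_m d$ criteria as a base-$m$ number and judges an item by its best block. A weighted sum cannot be very sensitive to many blocks at once. Appendix A.3 gives the details. ∎

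## 5 Simple rules and their guarantees

Consider the two equally weighted scores

$$g_{\mathtt{LIN}}(x)=\sum_{i=1}^d x_i,\qquad g_{\mathtt{GAM}}(x)=\sum_{i=1}^d\log\frac{x_i}{m+1-x_i}.$$

**Theorem 5.1.** Let $\star\in\{\mathtt{LIN},\mathtt{GAM}\}$, and let $g$ range over the $d+1$ scores $x_1,\dots,x_d,g_\star$. For all $m,d\ge2$ and every $f\in\mathcal F_{\mathtt{ISO}}$,

$$\min_g K(g,f)\le\frac12-c\,\varepsilon_\star,\qquad \min_g\min_{a\ge0,\;b\in\mathbb R}\|f-ag-b\|_2^2\le\frac14-c\,\varepsilon_\star^2 .$$

Thus, for $m\ge3$, choosing among $d+1$ fixed rankings gives the same worst-case advantage, up to a constant, as optimizing over all of $\mathcal F_{\mathtt{GENINT}}$. The proof is in Appendix B.

*Proof sketch.* If no single criterion predicts $f$ well, then $f$ has total influence at least of order $\log d$, where a jump at tail probability $p$ has weight $p\log(1/p)$. The covariance of that jump with the logit is at least this weight. Its covariance with the rescaled raw score is only of order $p$.

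For ranking there is a further difficulty. The influence could come from items with extreme values of $g_\star$, whose percentile ranks barely respond to a change in one criterion. We show that the influence bound survives the removal of those items. ∎

## 6 Conclusion

Against the worst isotonic preference, transforming the criteria gains a logarithmic factor. Adding every interaction gains at most a constant factor more, unless the criteria are binary. These results concern the worst case, and their constants are not optimized. They do not say that interactions are unhelpful on a given dataset. Two questions remain.

- *Few criteria.* What are the exact worst-case errors for the small values of $d$ used in peer review?
- *Correlated criteria.* Real criteria scores tend to move together. How much dependence is needed before interactions improve the order of the guarantee?

## References

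- M. Ben-Or and N. Linial (1990). Collective coin flipping. In *Randomness and Computation*.
- A. Blum, C. Burch, and J. Langford (1998). On learning monotone Boolean functions. *FOCS*.
- S. Boucheron, G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford.
- J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial (1992). The influence of variables in product spaces. *Israel J. Math.*
- N. Bshouty and C. Tamon (1996). On the Fourier spectrum of monotone functions. *J. ACM*.
- D. Dachman-Soled, H. Lee, T. Malkin, R. Servedio, A. Wan, and H. Wee (2009). Optimal cryptographic hardness of learning monotone functions. *Theory of Computing*.
- D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*.
- R. Dawes (1979). The robust beauty of improper linear models in decision making. *American Psychologist*.
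- G. Gigerenzer and D. Goldstein (1996). Reasoning the fast and frugal way. *Psychological Review*.
- P. Goldberg and M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- N. Harms and Y. Yoshida (2022). Downsampling for testing and learning in product distributions. *ICALP*.
- A. Healy, S. Vadhan, and E. Viola (2006). Using nondeterminism to amplify hardness. *SIAM J. Comput.*
- J. Kahn, G. Kalai, and N. Linial (1988). The influence of variables on Boolean functions. *FOCS*.
- G. Kalai, N. Keller, and E. Mossel (2016). On the correlation of increasing families. *J. Combin. Theory A*.
- R. Keeney and H. Raiffa (1976). *Decisions with Multiple Objectives*. Wiley.
- N. Keller (2011). On the influences of variables on Boolean functions in product spaces. *Combin. Probab. Comput.*
- J. Kim and S. Mak (2026). Isotonic surrogate modeling for computer experiments with many input variables. arXiv:2609.35354.
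- M. Kitch and N. B. Shah (2026). Learning what evaluators value: A reliable approach to modeling evaluator preferences. arXiv:2605.16615.
- R. O'Donnell (2004). Hardness amplification within NP. *J. Comput. Syst. Sci.*
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge.
- R. O'Donnell and K. Wimmer (2013). KKL, Kruskal–Katona, and monotone nets. *SIAM J. Comput.*
- B. Rogozin (1961). An estimate for concentration functions. *Theory Probab. Appl.*
- N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. Wainwright (2016). Stochastically transitive models for pairwise comparisons. *ICML*.
- M. Talagrand (1994). On Russo's approximate zero-one law. *Ann. Probab.*
- M. Talagrand (1996). How much are increasing sets positively correlated? *Combinatorica*.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*

# Appendices

## A Supplementary material for Section 4

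We first relate rankings to acceptance sets. For independent uniform $x,y$, define

$$\tau(f,g)=\mathbb E\big[\operatorname{sgn}(f(x)-f(y))\operatorname{sgn}(g(x)-g(y))\big].$$

Let $\rho_f(x)=\frac12P_y(f(x)>f(y))+\frac12P_y(f(x)\ge f(y))$ be the percentile rank of $x$, which has mean $1/2$. If $f$ is injective, then

$$K(g,f)=\frac12-\frac{\tau(f,g)}{2(1-m^{-d})}.\tag{1}$$

Conditioning on $y$ gives

$$\tau(f,g)=\mathbb E_y\operatorname{Cov}_x\big(\operatorname{sgn}(f(x)-f(y)),\operatorname{sgn}(g(x)-g(y))\big)+4\operatorname{Cov}(\rho_f,\rho_g).\tag{2}$$

We can break the ties of an isotonic function, while keeping its strict comparisons, by adding a small positive multiple of $\sum_i m^ix_i$ and rescaling into $[0,1]$.

**Lemma A.1.** Let $\emptyset=U_0\subseteq\dots\subseteq U_n=\mathcal X$ be increasing sets. Suppose $P(U_\ell\setminus U_{\ell-1})\le\delta$ and $\operatorname{Cov}(1_{U_\ell},1_H)\le\delta$ for all $\ell\in[n]$ and $H\in\mathcal H(\mathcal G)$. Then $\mathrm{Rank}(\mathcal G)\le11\delta$.

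*Proof.* Obtain $f$ by breaking the ties of $\sum_\ell1_{U_\ell}$. Every acceptance set $U$ of $f$ lies between two consecutive sets of the chain, so $\operatorname{Cov}(1_U,1_H)\le2\delta$.

For fixed $y$, each sign in (2) is a sum of two indicators of acceptance sets, minus one. Each percentile rank is an average of such indicators. Both terms of (2) are therefore at most $8\delta$ for $g\in\mathcal G$. Now apply (1) with $m^{-d}\le1/4$. ∎

### A.1 Proof of Theorem 4.1

In this subsection constants may depend on $q$ and $b$. Put $\varepsilon=\log(sd)/\sqrt d$ and $\mathcal H=\mathcal H(\mathcal G)$. The theorem is trivial when $\varepsilon$ exceeds a fixed constant, so we assume it is small.

**Lemma A.2.** There are increasing sets $U_1\subseteq\dots\subseteq U_{2d-1}$ and functions $u_\ell:\mathcal X\to[0,1]$ such that, for every $\ell$,

$$\Big\|u_\ell-\frac{\ell}{2d}\Big\|_2\le C\varepsilon,\qquad \max_{H\in\mathcal H}\big|\mathbb E[1_H(1_{U_\ell}-u_\ell)]\big|\le\frac{C}{d^2}.$$

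We first deduce the theorem. The lemma gives $|P(U_\ell\cap H)-\frac{\ell}{2d}P(H)|\le C\varepsilon$ for every $H\in\mathcal H$, including $H=\mathcal X$. After adding $\emptyset$ and $\mathcal X$ to the chain, Lemma A.1 gives the ranking bound.

For estimation, take $f=1_{U_d}$ and $u=u_d$. Clipping $g\in\mathcal G$ to $[0,1]$ does not increase its error and creates no new acceptance sets. After clipping, $g=\int_0^11_{\{g>t\}}\,dt$, so $|\mathbb E[g(f-u)]|\le C/d^2$. This inequality also passes to convex combinations. Hence

$$\|f-g\|_2^2=\mathbb E[f(1-2g)+g^2]\ge\mathbb E[u(1-2g)+g^2]-\frac C{d^2}\ge\mathbb E[u-u^2]-\frac C{d^2}.$$

Since $\mathbb E[u-u^2]=\frac14-\|u-\frac12\|_2^2$, the right side is at least $\frac14-C\varepsilon^2$. It remains to prove the lemma.

*Proof of Lemma A.2.*

**Step 1: Cells.** Split $[m]$ into consecutive intervals $I_1,\dots,I_q$, each of size at least $m/(2q)$. Let $z_i$ be the index of the interval containing $x_i$.

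For a multiple $w$ of $q$, let $\Sigma\subset[q]^w$ consist of the vectors in which every symbol occurs $w/q$ times. Since $|\Sigma|\ge q^w/(w+1)^q$, we can fix $w=w(q,b)$ so that

$$N:=|\Sigma|>B:=b^w.$$

A *cell* is a set of $w$ criteria. For a given $x$, a cell is *open* if its $z$-vector lies in $\Sigma$, *high* if the sum of that vector exceeds $w(q+1)/2$, and *dead* otherwise. For each $a\in\Sigma$, the event that the cell is high or equals $a$ is increasing.

All elements of $\Sigma$ have the same probability $\sigma$. Let $\alpha$ be the probability that a cell is high, and put $\theta=\alpha+\sigma$ and $\beta=\sigma/\theta$. Both $\theta$ and $\beta$ are at least $\beta_0:=(2q)^{-w}$. By the weighted arithmetic–geometric mean inequality,

$$1\ge\alpha+N\sigma=\theta(1-\beta+\beta N)\ge\theta N^\beta.\tag{3}$$

**Step 2: Patterns.** Put $\eta=\beta_0\log(N/B)/(4\log N)$. Then $0<\eta\le\beta/4$ and

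$$B^{\beta+\eta}\le N^{\beta-3\eta}.\tag{4}$$

Choose $k=\lceil C_0\log(sd)\rceil$, with $C_0$ large enough that

$$\kappa:=2\max\{e^{-2\eta^2k},N^{-\eta k}\}\le\frac1{sd^8}.$$

As $\varepsilon$ is small, we have $2wk^2\le d$. Form $k$ groups of $n=\lfloor d/(wk)\rfloor$ cells, with all cells disjoint. Set

$$J=\big\lfloor\theta^{-k}N^{-(\beta-2\eta)k}\big\rfloor,\qquad M=\frac1{J\theta^k}.$$

By (3), $J\ge1$. It follows that

$$N^{(\beta-2\eta)k}\le M\le2N^{(\beta-2\eta)k}.\tag{5}$$

Draw $J$ independent *blocks*, each made of one independently and uniformly chosen cell from every group. A *pattern* is a pair $(j,a)\in[J]\times\Sigma^k$. The point $x$ *meets* it if each cell of block $j$ is high or equals the corresponding entry of $a$.

Give every pattern an independent exponential arrival time of rate $MN^{-k}$. Let $U(t)$ be the set of points meeting some pattern that arrives by time $t$. These sets are increasing and nested.

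Let $\nu_j(x)$ be the number of open cells in block $j$. The total rate of the patterns of that block met by $x$ is

$$\lambda_j(x)=MN^{-\nu_j(x)}\,1\{\text{block }j\text{ has no dead cell}\}.$$

Put $\Lambda=\sum_j\lambda_j$. Below, $\mathbb E_x$ averages over $x$ alone, while $\mathbf E$ averages over everything.

**Step 3: The total rate is nearly constant.** We can write $J\lambda_j$ as a product, over the cells of block $j$, of a factor $\zeta$. This factor is $1/\theta$ for a high cell, $1/(N\theta)$ for an open cell, and $0$ for a dead cell. It satisfies $\mathbb E_x\zeta=1$ and $\mathbb E_x\zeta^2\le1/\theta$. In particular, $\mathbb E_x\Lambda=1$.

Under the law with density $J\lambda_j$, the variable $\nu_j$ is $\mathrm{Binomial}(k,\beta)$. Call $\nu_j$ *typical* if $|\nu_j-\beta k|\le\eta k$. Let $\lambda_j'=\lambda_j1\{\nu_j\text{ is typical}\}$ and $\Lambda'=\sum_j\lambda'_j$. Hoeffding's inequality and (5) give

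$$\mathbb E_x(\Lambda-\Lambda')\le\kappa,\qquad\lambda_j'\le\kappa.\tag{6}$$

Two blocks choose the same cell in a given group with probability $1/n$. Hence $\mathbf E\lambda_j\lambda_l\le J^{-2}(1+1/(\theta n))^k$ for $j\ne l$. Using (6) for the diagonal terms and the mean,

$$\mathbf E(\Lambda'-1)^2\le3\kappa+e^{k/(\theta n)}-1\le Ck^2/d.$$

Therefore $\Delta:=\min\{1,2|\Lambda-1|\}$ satisfies

$$\mathbf E\Delta^2\le8\,\mathbf E(\Lambda'-1)^2+4\,\mathbf E(\Lambda-\Lambda')\le C\varepsilon^2.\tag{7}$$

For every $t\ge0$ we also have

$$|e^{-t\Lambda}-e^{-t}|\le\Delta.\tag{8}$$

This is immediate if $\Lambda<1/2$. Otherwise it follows from the mean value theorem and $te^{-t/2}\le1$.

**Step 4: The model detects only the rate.** We claim that

$$\mathbf E\max_{H\in\mathcal H}\Big|\mathbb E_x\big[1_H\big(1_{U(t)}-1+e^{-t\Lambda}\big)\big]\Big|\le4(1+t)d^{-4}.\tag{9}$$

Let $Y_j(x)$ indicate that no pattern of block $j$ met by $x$ has arrived by time $t$. Then

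$$1-1_{U(t)}-e^{-t\Lambda}=\sum_jW_j\,(Y_j-e^{-t\lambda_j}),\qquad W_j=\prod_{l<j}Y_l\prod_{l>j}e^{-t\lambda_l}.$$

Fix $j$. Condition on all the blocks and on the arrival times for blocks other than $j$. This fixes the function $W_j:\mathcal X\to[0,1]$.

To generate $x$, choose independent uniform representatives $y_{i,v}\in I_v$ for all $i$ and $v$, draw $z$ independently, and set $x_i=y_{i,z_i}$. Condition on $y$, on which cells of block $j$ are open, and on all $z_i$ outside those cells. Moving the maximum inside this conditioning can only increase the expectation.

Suppose there are $\nu$ open cells. Now $x$ is uniform on a set $\Omega$ of $N^\nu$ points contained in a $(q,w\nu)$-subgrid, and $\lambda_j$ is constant on $\Omega$. We must bound the mean, over the arrival times for block $j$, of

$$Z=N^{-\nu}\max_{H\in\mathcal H}\Big|\sum_{x\in\Omega\cap H}W_j(x)\big(Y_j(x)-e^{-t\lambda_j}\big)\Big|.$$

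The triangle inequality always bounds this mean by $2t\lambda_j$. We use that bound when $\lambda_j=0$ or $\nu$ is atypical.

Otherwise $N^\nu\lambda_j=M$ and $\nu\ge1$. Distinct points of $\Omega$ meet disjoint sets of patterns of block $j$. The variables $Y_j(x)$, $x\in\Omega$, are thus independent, with total variance at most $tM$. If $\mathcal N$ is the number of distinct sets $\Omega\cap H$, then simplicity, (4) and (5) give

$$\log(2\mathcal N)\le2sB^\nu\le2sMN^{-\eta k}\le Md^{-8}.$$

We apply Bernstein's maximal inequality (Boucheron et al., 2013, Corollary 2.6 and Theorem 2.10). It concerns $\mathcal N$ sums, each of independent centered terms bounded by $1$ with total variance at most $V$. Their expected largest absolute value is at most $\sqrt{2V\log(2\mathcal N)}+\frac13\log(2\mathcal N)$. So the mean of $Z$ is at most

$$N^{-\nu}M\big(\sqrt{2t}\,d^{-4}+d^{-8}\big)\le2(1+t)d^{-4}\lambda_j.$$

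Remove the conditioning and sum over $j$. The typical terms contribute at most $2(1+t)d^{-4}$. By (6), the others contribute at most $2t\kappa$. This proves (9).

**Step 5: Choosing the sets.** For $\ell\in[2d-1]$, let $t_\ell=-\log(1-\ell/(2d))$, which is at most $d$. Put $U_\ell=U(t_\ell)$ and $u_\ell=1-e^{-t_\ell\Lambda}$. The right sides of (9) at these times sum to at most $16/d^2$.

By Markov's inequality and (7), some outcome has both $\mathbb E_x\Delta^2\le C\varepsilon^2$ and a total error in (9) of at most $48/d^2$. Together with (8), this proves the lemma. ∎

### A.2 Proof of Corollary 4.2

The constant function and the $m-1$ functions $1\{x_i>a\}$ span all functions of $x_i$. Their products span all functions on $\mathcal X$, which proves the first assertion.

For the bounds we use Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995). A list of $T\ge n$ real polynomials of degree at most $D$ in $n$ variables has at most $(8eDT/n)^n$ sign patterns, with zero allowed as a sign. Repeating each polynomial $n$ times gives the bound $(8eDT)^n$ for any $T$.

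Let $q=r+2\le m$ and fix a $(q,k)$-subgrid. Since $F$ is non-decreasing, each acceptance set of a member of $\mathcal F_r$ is obtained by thresholding the argument of $F$. Absorb the threshold and the fixed criteria into the coefficients. On the subgrid, the set is then determined by the signs of $q^k$ polynomials of degree at most $k+1$. Their variables are the $(r+1)^k$ coefficients and the $rqk$ feature values. The logarithm of the number of sets is at most

$$\big((r+1)^k+rqk\big)\log\big(8e(k+1)q^k\big)\le C_r(r+3/2)^k.$$

Thus $\mathcal F_r$ is $(r+2,r+3/2,C_r)$-simple.

On a $(2,k)$-subgrid, the acceptance sets of a GAM are halfspaces. The logarithm of their number is at most $(k+1)\log(8e2^k)\le C(3/2)^k$, so $\mathcal F_{\mathtt{GAM}}$ is $(2,3/2,C)$-simple. Theorem 4.1 applies in both cases. ∎

### A.3 Proof of Proposition 4.3

Let $w=\lceil\log_md\rceil$ and $J=\lfloor d/w\rfloor\ge d/(2w)$. Choose disjoint blocks $S_1,\dots,S_J$ of $w$ criteria. Let $r_j(x)$ be the base-$m$ number with digits $x_i-1$ for $i\in S_j$, and put $f_0=\max_j(Jr_j+j)$.

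A value of $f_0$ determines both $j$ and $r_j$, so it has probability at most $m^{-w}\le1/d$. The acceptance sets of $f_0$ therefore form a chain of increasing sets with steps of probability at most $1/d$. Each has the form $U=\bigcup_jT_j$, where $T_j=\{Jr_j+j>t\}$. The probabilities $\pi_j=P(T_j)$ lie in $[\pi,\pi+1/d]$, where $\pi=\min_j\pi_j$.

**Ranking.** Fix $H=\{a^\top x>t'\}$ with $a\ge0$. Let $v_j$ be the probability, over the criteria outside $S_j$, that $1_H$ is non-constant in block $j$. We first show that

$$\sum_jv_j\le C\sqrt d.\tag{10}$$

Write $Q(Z;\lambda)=\sup_tP(t\le Z\le t+\lambda)$. For independent $Z_l$ and $\lambda>0$, the Kolmogorov–Rogozin inequality (Rogozin, 1961) states that

$$Q\Big(\sum_lZ_l;\lambda\Big)\le C\Big(\sum_l\big(1-Q(Z_l;\lambda)\big)\Big)^{-1/2}.$$

The event defining $v_j$ places $\sum_{l\notin S_j}a_lx_l$ in a half-open interval of length $(m-1)\sum_{i\in S_j}a_i$. Cut it into pieces of length $(m-1)a_i$, one for each $i\in S_j$ with $a_i>0$.

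Suppose $a_i$ is in position $p$ when all weights are sorted in decreasing order. At least $p-w$ indices $l\notin S_j$ have $a_l\ge a_i$, and each satisfies $Q(a_lx_l;(m-1)a_i/2)\le2/3$. If $p>w$, the piece for $i$ therefore has probability at most $C/\sqrt{p-w}$. Summing over $i$ gives $\sum_jv_j\le w+C\sqrt d$, which proves (10).

Next use the identity

$$1_U-P(U)=\sum_j\Big(\prod_{l<j}(1-1_{T_l})\Big)(1_{T_j}-\pi_j)\prod_{l>j}(1-\pi_l).$$

Given the criteria outside $S_j$, the mean of $(1_{T_j}-\pi_j)1_H$ is at most $\pi_j$, and it is zero if $1_H$ is constant in that block. Hence

$$\operatorname{Cov}(1_U,1_H)\le(\pi+1/d)\sum_j(1-\pi)^{J-j}v_j.$$

The same argument applies to every ordering of the blocks. Averaging over the orderings gives

$$\operatorname{Cov}(1_U,1_H)\le\frac{\pi+1/d}{J}\sum_{l=0}^{J-1}(1-\pi)^l\sum_jv_j\le\frac2J\sum_jv_j\le\frac{Cw}{\sqrt d}.$$

Lemma A.1 now gives the ranking bound.

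**Estimation.** Choose $U$ in the chain with $|P(U)-1/2|\le1/(2d)$. Then $1/4\le P(U^c)\le e^{-\pi J}$, so every $\pi_j$ is at most $C/J$.

For $i\in S_j$, the function $1_U$ agrees outside $T_j$ with an indicator that does not depend on $x_i$. Thus $|\operatorname{Cov}(1_U,x_i/m)|\le C/J$. The covariance is zero for criteria outside the blocks. The variables $x_i/m$ are independent with variance at least $1/16$, so every affine function has squared error at least

$$\frac14-\frac1{4d^2}-\frac{Cd}{J^2}\ge\frac14-\frac{Cw^2}d.\qquad∎$$

## B Supplementary material for Section 5

### B.1 Proof of Theorem 5.1

Let $h:[m]\to\mathbb R$ be the summand of $g_\star$, standardized to have mean $0$ and variance $1$. Put $L=d^{-1/2}\sum_ih(x_i)$. For $a\in[m-1]$, let $p_a=\min(a,m-a)/m$. Direct summation gives

$$\operatorname{Cov}\Big(1\{x_1>a\},\frac{x_1}m\Big)=\frac{a(m-a)}{2m^2}\ge\frac{p_a}4,\tag{11}$$

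$$\operatorname{Cov}\Big(1\{x_1>a\},\log\frac{x_1}{m+1-x_1}\Big)=\frac1m\log\binom ma\ge p_a\log\frac1{p_a}.\tag{12}$$

The logit has mean zero and exceeds $t$ in absolute value with probability at most $2e^{-t}$. By (12) with $a=\lfloor m/2\rfloor$, its variance is bounded below. So for both choices of $\star$, and uniformly in $m$,

$$P(|h(x_1)|>t)\le Ce^{-ct}.\tag{13}$$

The theorem rests on the following lemma, which we prove in Appendix B.2.

**Lemma B.1.** There are universal constants $c,R,d_0>0$ such that every $u\in\mathcal F_{\mathtt{ISO}}$ with $\operatorname{Var}u\ge1/16$ has the following properties.

(a) $\max_i\operatorname{Cov}(u,x_i/m)\ge c/d$.

(b) Suppose $d\ge d_0$ and $\max_i\operatorname{Cov}(u,x_i/m)\le d^{-1/3}$. Let $\gamma>0$, and let $\phi$ be non-decreasing with $\phi(t')-\phi(t)\ge\gamma(t'-t)$ whenever $t<t'$ are values of $L$ in $[-R,R]$. Then $\operatorname{Cov}(u,\phi(L))\ge c\gamma\varepsilon_\star$.

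Note that $\varepsilon_\star\le Cd^{-1/3}$. If either hypothesis on $d$ and $u$ in (b) fails, some criterion therefore has $\operatorname{Cov}(u,x_i/m)\ge c\varepsilon_\star$, where we use (a) for $d<d_0$. This remains true if we enlarge $d_0$ to another universal constant.

**Estimation.** If $\operatorname{Var}f<1/16$, a constant fit suffices. Otherwise apply the lemma with $u=f$ and $\phi(t)=t$. Either $L$ or some $x_i/m$ has covariance at least $c\varepsilon_\star$ with $f$, and each has variance at most $1$. Regressing on it gives a positive slope and error at most $\frac14-c\varepsilon_\star^2$.

**Ranking.** Breaking ties in $f$ can only increase $K(g,f)$, so assume $f$ is injective. Then $u=\rho_f$ is isotonic, with variance $(1-m^{-2d})/12\ge1/16$.

By Harris's inequality, isotonic functions of independent variables have non-negative covariance. The first term of (2) is thus non-negative for isotonic $g$. By (1), it suffices to find a score on our list with $\operatorname{Cov}(u,\rho_g)\ge c\varepsilon_\star$. For $g=x_i$ we have $\rho_g=(x_i-\frac12)/m$, so we may assume the hypotheses of (b).

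Write $\rho_{g_\star}=\phi(L)$, where $\phi(t)=P(L<t)+\frac12P(L=t)$. By (13) and the Berry–Esseen theorem, both $\phi$ and the distribution function of $L$ are uniformly within $C/\sqrt d$ of the standard normal distribution function $\Phi$.

*Case 1: $\star=\mathtt{GAM}$.* Applying (b) to $\Phi$ gives

$$\operatorname{Cov}(u,\phi(L))\ge\frac{c\log d-C}{\sqrt d},$$

which suffices once $d_0$ is large.

*Case 2: $\star=\mathtt{LIN}$.* Here $L$ lies on a lattice of spacing $\omega\le2/\sqrt d$. Its probabilities are symmetric and log-concave, being a convolution of uniform distributions. They therefore decrease away from zero.

For large $d_0$, the interval $[R,R+1]$ has probability at least $c$ and contains at most $2/\omega$ lattice points. Every lattice point in $[-R,R]$ consequently has probability at least $c\omega/2$. The increment of $\phi$ between adjacent lattice points is the average of their probabilities. So (b) applies to $\phi$ itself, with a universal $\gamma$. ∎

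### B.2 Proof of Lemma B.1

Let $\delta_{i,a}(x)$ be the increase in $u$ when criterion $i$ changes from $a$ to $a+1$, with the others held fixed. It is non-negative, does not depend on $x_i$, and satisfies $\sum_a\delta_{i,a}\le1$. Moreover,

$$u=u|_{x_i=1}+\sum_a\delta_{i,a}1\{x_i>a\}.\tag{14}$$

By (11),

$$\sum_ap_a\,\mathbb E\delta_{i,a}\le4\operatorname{Cov}(u,x_i/m).\tag{15}$$

**Step 1: Removing extreme items.** Put $L_i=d^{-1/2}\sum_{j\le i}h(x_j)$ and $L^*=\max_i|L_i|$. Doob's inequality gives $\|L^*\|_2\le2$. For a large universal constant $R_0\ge16$, define

$$\psi=(1-L^*/R_0)_+,\qquad v=u\psi,\qquad E_i=\{|L_{i-1}|<R_0\},\qquad\mu_a=\sum_i\mathbb E[1_{E_i}\delta_{i,a}].$$

Since $\|u-v\|_2\le2/R_0\le1/8$, we have $\operatorname{Var}v\ge1/64$. Also $\sum_a\mu_a\le d$.

Suppose $x$ and $x'$ differ only in criterion $i$. Write $v(x)-v(x')=A+B$, where $A=\min\{\psi(x),\psi(x')\}\,(u(x)-u(x'))$. Then $|B|\le|\psi(x)-\psi(x')|$, and so

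$$|A|\le1_{E_i}|u(x)-u(x')|,\qquad|B|\le\frac{|h(x_i)-h(x_i')|}{R_0\sqrt d}.\tag{16}$$

Take $x_i'$ to be an independent copy of $x_i$. The Efron–Stein inequality, (14), and $A^2\le|A|$ give

$$\frac1{64}\le\frac12\sum_i\mathbb E(A+B)^2\le2\sum_a\mu_ap_a+\frac2{R_0^2}.$$

Hence

$$\sum_a\mu_ap_a\ge c.\tag{17}$$

Together with (15), this proves (a).

**Step 2: Gaining a logarithm.** Under the hypotheses of (b), we show that

$$\sum_a\mu_ap_a\log(1/p_a)\ge c\log d.\tag{18}$$

Write $x_i=\lceil m\xi_i\rceil$, with independent uniform $\xi_i\in[0,1]$, and view all functions as functions of the binary digits of $\xi$. For $e=(i,j)$, let $\xi^e$ be $\xi$ with digit $j$ of $\xi_i$ flipped. Define $D_eG=(G(\xi)-G(\xi^e))/2$.

The flip moves $\xi_i$ by $2^{-j}$. To change $1\{x_i>a\}$, it must also start or end on the side of the threshold that has probability $p_a$. Therefore

$$\|D_{(i,j)}1\{x_i>a\}\|_1\le\min(p_a,2^{-j}),\qquad\sum_{j\ge1}\min(p_a,2^{-j})\le5p_a\log(1/p_a).\tag{19}$$

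Halving the decomposition in (16) gives $D_ev=A_e+B_e$. By (14), (15) and (19),

$$|A_e|\le1,\qquad\|A_e\|_1\le4d^{-1/3},\qquad\sum_e\|A_e\|_1\le5\sum_a\mu_ap_a\log(1/p_a).\tag{20}$$

To bound $B_e$, expand $h$ in threshold functions. Minkowski's inequality, (19), and $p\log(1/p)\le C\sqrt p$ give

$$\Big(\sum_j\|D_{(i,j)}h(x_i)\|_2^2\Big)^{1/2}\le C\sum_a\big(h(a+1)-h(a)\big)p_a^{1/4}\le C\int_{\mathbb R}P(|h(x_1)|>|t|)^{1/4}dt\le C.$$

The second inequality holds because $p_a\le P(|h(x_1)|>|t|)$ for $h(a)<t<h(a+1)$. The third follows from (13). Thus $\sum_e\|B_e\|_2^2\le C/R_0^2$.

In the Fourier–Walsh expansion, $\widehat{D_ev}(S)=\hat v(S)1\{e\in S\}$. It follows that

$$\frac1{64}\le\operatorname{Var}v=\sum_e\sum_{S\ne\emptyset}\frac{\widehat{D_ev}(S)^2}{|S|}\le\frac C{R_0^2}+2\sum_e\sum_{S\ne\emptyset}\frac{\hat A_e(S)^2}{|S|}.\tag{21}$$

Bonami's inequality states that $\sum_S2^{-|S|}\hat A(S)^2\le\|A\|_{3/2}^2$ (O'Donnell, 2014, Chapter 9). It extends to countably many digits by martingale convergence. Splitting the inner sum at $|S|=n:=\frac1{18}\log_2d$ and using (20), we get

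$$\sum_{S\ne\emptyset}\frac{\hat A_e(S)^2}{|S|}\le2^n\|A_e\|_1^{4/3}+\frac{\|A_e\|_1}n\le\frac C{\log d}\|A_e\|_1.$$

Fix $R_0$ so that the first term on the right of (21) is at most $1/128$. The last bound in (20) then gives (18).

**Step 3: From influence to covariance.** Set $R=R_0+3$ and

$$M_i=\mathbb E[\phi(L)\mid x_1,\dots,x_i]-\mathbb E[\phi(L)\mid x_1,\dots,x_{i-1}].$$

As a function of $x_i$, this is non-decreasing with mean zero. By (14),

$$\operatorname{Cov}(u,\phi(L))=\sum_i\mathbb E[uM_i]=\sum_{i,a}\mathbb E\big[\delta_{i,a}\operatorname{Cov}_{x_i}(1\{x_i>a\},M_i)\big],\tag{22}$$

and every inner covariance is non-negative.

Let $\bar h(a)$ be the value of $h$ at the level nearest to $a$ among those with $|h|\le\sqrt d$. Such levels exist because $h$ has mean $0$ and variance $1$. By (13), $\mathbb E|h(x_1)-\bar h(x_1)|\le Cd^{-2}$.

By Chebyshev's inequality, $|L-L_i|\le2$ with probability at least $3/4$, independently of $x_1,\dots,x_i$. If also $E_i$ holds and $|h(x_i)|\le\sqrt d$, then $|L|\le R$. On $E_i$, the function

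$$M_i-\frac{3\gamma}{4\sqrt d}\,\bar h(x_i)$$

is therefore non-decreasing in $x_i$. Keeping only the contribution of $E_i$ in (22) gives

$$\operatorname{Cov}(u,\phi(L))\ge\frac{3\gamma}{4\sqrt d}\Big(\sum_a\mu_a\operatorname{Cov}\big(1\{x_1>a\},h(x_1)\big)-\frac Cd\Big).$$

For $\star=\mathtt{GAM}$, the sum is at least $c\log d$ by (12) and (18). For $\star=\mathtt{LIN}$, it is at least $c\sum_a\mu_ap_a$ by (11). Since $\log(1/p_a)\le\log m$, inequalities (17) and (18) bound this below by $c(1+\log_md)$. In both cases the term $C/d$ is absorbed for $d\ge d_0$, which proves (b). ∎
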